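# Classifying the Complexity of Sharp Bounds for Time-Series Constraints over Arbitrary Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-series constraint combines a regular expression with one of five features and one of three aggregators. Asking for a sharp lower or upper bound on its result gives 30 problems. We classify all of them when the regular expression is fixed, the variables share one interval domain, and the length and the domain are given in binary. Twenty-four take polynomial time for every regular expression. Two are always in NP, and are NP-complete for some expression. The other four are always in PSPACE, and are PSPACE-complete for some expression, whose sharp bound is then given by no arithmetic formula.

## 1 Introduction

A *time series* is a finite sequence of integers, such as the hourly output of a power plant. Beldiceanu, Carlsson, Douence and Simonis [6] describe a constraint on a time series by a triple $\langle\sigma,f,g\rangle$. The regular expression $\sigma$ selects patterns in the series, the *feature* $f$ gives each pattern a value, and the *aggregator* $g$ combines these values into a result $N$.

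Such constraints propagate better when sharp bounds on $N$ are known in terms of the length $n$ and the domain $[\ell,u]$. Arafailova, Beldiceanu and Simonis [3], building on [2], set out to derive these bounds generically. Their formulae concern five of the fifteen pairs $\langle g,f\rangle$ and require $\sigma$ to have specific properties. We ask how far this programme can go: for which features and aggregators does *every* regular expression have an easily evaluated sharp bound?

A formula is evaluated in time polynomial in the number of digits of $n$, $\ell$ and $u$, whereas dynamic programming takes time polynomial in the numbers themselves. We take the former as our criterion. Allowing only the operations used in [3] would be too narrow, since they fail already for a one-letter expression (Example 1).

Our contribution is a complete answer, for a fixed expression and a common interval domain.

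1. For 24 of the 30 bound problems, the sharp bound is computable in polynomial time for every $\sigma$ (Theorem 2). These include sums of surfaces, which depend on the values of the series and not only on its shape.
2. The upper bound on a sum of minima and the lower bound on a sum of maxima are in NP for every $\sigma$, and NP-complete for some $\sigma$ (Theorem 3).
3. The upper bound on the smallest width or surface and the lower bound on the largest width or surface are in PSPACE for every $\sigma$, and PSPACE-complete for some $\sigma$ (Theorem 4). This rules out generic formulae without any complexity assumption (Corollary 1).

The hard expressions are built for the purpose. They are not among the 22 expressions listed in [3].

The closest later work we know of is [4]. It synthesises invariants for the number and the total width of patterns, independently of the domain. Our proofs draw on ideas from several other areas. Describing runs by a few iterated cycles is the method of linear path schemes [16], and Lemma 5 is close to a special case of the flatness theorem of [12]. The pigeonhole argument in Lemma 3 is that of Eisenbrand and Shmonin [11]. Lemma 6 is a one-variable form of Lokshtanov's boundary-or-gradient alternative [17]. The knapsack problem of Section 4 is related to integer cone optimisation with convex costs [15] and to integer quadratic programming in fixed dimension [5], but it has both non-convex costs and unboundedly many items. Section 6 stores counters as distances, as is done for parametric timed automata [1], and limits errors by a budget, as is done for reset nets [10].

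The paper is organised as follows.

- Section 2 defines the bound problems and lists the known results we use.
- Section 3 introduces level automata and a normal form for their runs.
- Sections 4, 5 and 6 treat the polynomial, NP-complete and PSPACE-complete problems.
- Section 7 gathers the classification in one table.

## 2 Background

We first recall time-series constraints, then the external results needed later.

### 2.1 Time-Series Constraints

The *signature* of $X=\langle X_1,\dots,X_n\rangle$ is the word $S_1\cdots S_{n-1}$ over $\{<,=,>\}$ in which $S_i$ compares $X_i$ with $X_{i+1}$. An *occurrence* of $\sigma$ is a factor $S_i\cdots S_j$ matching $\sigma$. It is *maximal* if no other occurrence contains it.

The expression comes with two constants $a_\sigma,b_\sigma\ge0$, and each maximal occurrence gives the *pattern* $\langle X_{i+b_\sigma},\dots,X_{j+1-a_\sigma}\rangle$. Every word of $\sigma$ is assumed to have length at least $\max(1,a_\sigma+b_\sigma)$, so that patterns are non-empty. Nothing else is assumed about $\sigma$.

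The features one, width, surf, max and min map a pattern to $1$, its number of elements, its sum, its maximum and its minimum. The aggregators are Sum, Max and Min. Without any pattern they return $0$, $-\infty$ and $+\infty$.

**Definition 1.** Consider a fixed triple $\langle\sigma,f,g\rangle$. The input of $\mathrm{Upper}(g,f,\sigma)$ consists of integers $n\ge1$, $\ell\le u$ and $v$, in binary. The question is whether some series in $[\ell,u]^n$ has $N\ge v$. The problem $\mathrm{Lower}(g,f,\sigma)$ asks the same with $N\le v$.

For $f\in\{\max,\min,\mathrm{surf}\}$, the *mirror* $X\mapsto-X$ exchanges Upper with Lower. It also exchanges `<` with `>`, max with min, and Max with Min.

An *arithmetic formula* is built from $n,\ell,u$ and integer constants by $+$, $-$, $\times$, integer division, remainder, $\min$, $\max$ and case distinctions on comparisons.

**Example 1.** Consider the sum of maxima for the expression `>`, with $a_\sigma=b_\sigma=0$ and domain $[0,u]$. A strictly decreasing block of $m$ values contributes at most $u+(u-1)+\dots+(u-m+2)$. This is attained, and such blocks can be concatenated. The best contribution per position is therefore
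$$\max_m\Big(u+\frac32-\frac{u+1}m-\frac m2\Big)=u-\sqrt{2u}+O(1).$$
For $n=u^3$ the sharp upper bound is $u^4-\sqrt2\,u^{7/2}+O(u^3)$. An arithmetic formula in one variable is eventually a quasi-polynomial (see [7] for the division step). So no arithmetic formula gives this bound. △

Maximal occurrences are never nested, so ordering the patterns by their first positions also orders their last positions.

**Lemma 1.** *If a deterministic automaton with $\kappa$ states recognises the language of $\sigma$, then every position lies in at most $2\kappa$ patterns.*

*Proof.* Let two maximal occurrences $S_i\cdots S_j$ and $S_{i'}\cdots S_{j'}$, with $i<i'$, both contain $S_h$. The automaton reaches different states on $S_i\cdots S_h$ and $S_{i'}\cdots S_h$, since otherwise $S_i\cdots S_{j'}$ would be an occurrence. So a letter lies in at most $\kappa$ maximal occurrences, and a position is adjacent to at most two letters. ∎

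If the patterns are coloured cyclically with $2\kappa$ colours, patterns of one colour are disjoint. Hence finitely many labels suffice to record how many patterns contain a position, or to choose a position in each pattern. All labellings used below are definable in monadic second-order logic. By the Büchi–Elgot–Trakhtenbrot theorem, a finite automaton constructible from $\sigma$ checks them.

### 2.2 Known Results

- **(K1)** Presburger arithmetic has effective quantifier elimination, to linear inequalities and congruences with constant moduli. The domain of a Presburger-definable function splits into finitely many Presburger sets on which the function is affine.
- **(K2)** In fixed dimension, a concave function can be maximised over the integer points of a rational polytope in polynomial time. We use this for functions that are integral on integer points and whose values and supergradients at rational points are computable in polynomial time [13, 20].
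- **(K3)** In fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time [9, 14].
- **(K4)** A non-negative integer combination of vectors of $\mathbb Z^w$, with entries bounded by $B\ge1$ in absolute value, is a non-negative integer combination of at most $2w\log_2(4wB)$ of them [11].
- **(K5)** Given $\alpha,\beta,\gamma$, deciding whether $x^2\equiv\alpha\pmod\beta$ for some integer $0\le x\le\gamma$ is NP-complete [18].

## 3 Level Automata

We represent a time series as a run of a one-counter automaton whose counter holds the current value. Section 3.1 defines the model, Section 3.2 gives a normal form for runs, and Section 3.3 draws two consequences. Implicit constants depend only on the automaton and its weights.

### 3.1 Definitions

**Definition 2.** A *level automaton* is a finite directed multigraph on $q$ states, with integer parameters $t=(t_1,\dots,t_s)$, where $t_1=\ell$ and $t_2=u$. Each edge has

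- a *step* in $\{-1,0,1\}$;
- a *length* in $\{0,1\}$;
- a *guard*, which is a Boolean combination of comparisons between the level $x$ and parameters.

A *configuration* is a state with a level $x\in[\ell,u]$. A *run* moves between configurations along edges whose guards hold, adding each step to the level. Its length is the sum of the lengths of its edges.

A *weight* gives each edge an integer affine function of $(x,t)$. The weight of a run is the sum of these functions, each evaluated at the level that the edge leaves.

**Example 2.** Consider a finite automaton reading signatures, possibly labelled. Replace each transition on `<`, `=` or `>` by an edge of length 1 and step $+1$, $0$ or $-1$ into a new state. Join this state to the target of the transition by an edge of length 0 and step 0. For `<` and `>`, also give it a loop of length 0 and step $+1$ or $-1$.

Runs of length $n-1$ between original states now correspond to series in $[\ell,u]^n$ read by the automaton. The $i$-th edge of length 1 leaves level $X_i$. △

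**Definition 3.** A *skeleton* is an expression $p_0c_1^*p_1\cdots c_r^*p_r$, where the $p_i$ are walks and the $c_i$ are non-empty closed walks. Its *size* is the number of edges written in it. A run is *$B$-compact* if its edge sequence matches a skeleton of size at most $B$. A *rearrangement* of a run is a run with the same end configurations and the same multiset of edges.

### 3.2 Rearranging Runs

Weights are quadratic in the exponents of a skeleton. The key observation is that the quadratic terms cancel when copies of one cycle are moved around.

**Lemma 2.** *Consider the walks $p_0c^{k_1}p_1\cdots c^{k_J}p_J$ from a given level, where $c$ is a simple cycle and $\sum k_i$ is fixed. Let $E$ be their number of edges. Every weight has the form $\mathrm{const}+\sum k_iz_i$ on these walks, with integers $z_i=O(E)$.*

*Proof.* For a walk $p$, let $\Delta(p)$ be its total step and $W(p)$ the sum of the coefficients of $x$ on its edges. Raising its initial level by 1 adds $W(p)$ to its weight. Replacing $cp_i$ by $p_ic$ therefore changes the weight by $W(c)\Delta(p_i)-W(p_i)\Delta(c)$, whatever the exponents are. Take this as $z_{i+1}-z_i$, with $z_1=0$. ∎

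**Lemma 3.** *Consider a run with at most $E\ge2$ edges.*

*(i) Given one weight, some rearrangement of at least the same weight is a concatenation of $O(1)$-compact runs, joined at levels within $2q$ of a parameter.*

*(ii) Given a fixed list of weights, some rearrangement with exactly the same weights is a concatenation of $O(\log E)$-compact runs, joined at levels within $O(\log E)$ of a parameter.*

*Proof.* Call a change *acceptable* if it does not decrease the weight in case (i), or preserves all weights in case (ii). We first choose $J$ such that, in the situation of Lemma 2, it is acceptable to add to the exponents some non-zero $\eta\in\{-1,0,1\}^J$ with $\sum\eta_i=0$.

In case (i), take $J=2$ and $\eta=\pm(1,-1)$. In case (ii) with $w$ weights, the $z_i$ are vectors of $\mathbb Z^w$. The pairs $(|I|,\sum_{i\in I}z_i)$ for $I\subseteq[1,J]$ take at most $(J+1)\cdot O(JE)^w$ values. For a suitable $J=O(\log E)$, two subsets give the same pair, and $\eta$ is the difference of their indicator vectors.

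Call a configuration *near* if its level is within $Jq$ of a parameter. We use induction on the number of edges, runs with at most two edges being trivial. If some acceptable rearrangement has a near inner configuration, split it there and apply induction to both parts.

Suppose that none has. Write an acceptable rearrangement, without its first and last edges, as $p_0c_1^{k_1}\cdots c_r^{k_r}p_r$, with simple cycles $c_i$ and all $k_i\ge1$. Choose the rearrangement and this expression so that the skeleton has least size. We may assume that each $p_i$ has fewer than $q$ edges, since a simple cycle inside $p_i$ can be given exponent 1 without changing the size.

Suppose that $J$ of the $c_i$ are equal, and add $\eta$ to their exponents. Each edge of the new walk is an edge of the old one, shifted by at most $Jq$ levels. No inner configuration was near, so all comparisons with parameters keep their values. The new walk is thus a run, and an acceptable rearrangement. It has no near inner configuration either, so we can repeat until an exponent becomes 0. This contradicts minimality.

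Hence each simple cycle appears fewer than $J$ times, and the run is $O(J)$-compact. ∎

An *anchor* is a configuration whose level is within $2q$ of a parameter. There are at most $A=qs(4q+1)$ anchors.

**Lemma 4.** *There is a constant $B$ with the following property. Given one weight, every run has a rearrangement of at least the same weight that consists of a $B$-compact* base *run and of $B$-compact closed runs, called* loops, *inserted at anchors visited by the base.*

*Proof.* Apply Lemma 3(i), and mark the first junction at each anchor. While there are more than $A^2+A$ junctions, some $A+1$ consecutive junctions are unmarked, and two of these are equal. Remove the closed run between them. It consists of at most $A$ compact runs, and all marked junctions remain. What is left at the end is the base. ∎

### 3.3 Two Consequences

Both results of this section are used in Section 5.

**Proposition 1.** *Consider a fixed level automaton with a fixed list of weights, one of which counts edges. Given the parameters, two configurations and a value for each weight, all in binary, deciding whether a run with these ends and weights exists is in NP.*

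*Proof.* Apply Lemma 3(ii). The resulting pieces have polynomially many possible end configurations. For each ordered pair of ends, apply (K4) to the vectors $(1,\text{weights})$ of the pieces with these ends. Polynomially many distinct pieces then suffice, with the same number of pieces and the same total weights for each pair.

The certificate lists these pieces by skeleton and exponents, with their multiplicities. The levels of an edge in an iterated cycle form an arithmetic progression, so validity and weights are checked in polynomial time. The degree and connectivity conditions for an Eulerian path certify that the pieces can be concatenated. ∎

**Lemma 5.** *Consider a level automaton without guards whose only parameters are $\ell$ and $u$. Every run can be replaced by an $O(1)$-compact run with the same ends and the same length.*

*Proof.* Fix an anchor by its state and by its offset from $\ell$ or from $u$. The lengths of the closed runs at this anchor form a submonoid of $\mathbb N$, which depends only on $u-\ell$ and grows with it. The union of these monoids is finitely generated, so there are only finitely many of them. Hence there is a finite set of closed walks such that, for each $u-\ell$, the lengths of those that fit in the domain generate the monoid. Apply Lemma 4 with weight 0, and replace the loops at each anchor by powers of these walks. ∎

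## 4 Bounds Computable in Polynomial Time

Section 4.1 solves a general optimisation problem on level automata. Section 4.2 applies it to time-series constraints.

### 4.1 Best Runs of a Given Length

**Definition 4.** A *piece* is a function on $\mathbb Z^m$ that equals a rational polynomial of degree at most 2 on a Presburger set, and $-\infty$ elsewhere. A function is *piecewise quadratic* if it is the maximum of finitely many pieces.

Sums and maxima of such functions are again piecewise quadratic.

**Lemma 6.** *If $\varphi(k,y)$ is piecewise quadratic, and for each $y$ is finite for only finitely many integers $k$, then $\max_k\varphi(k,y)$ is piecewise quadratic.*

*Proof.* It suffices to treat one piece $ak^2+b(y)k+c(y)$, where $a$ is constant and $b$ is affine. The maximum is attained at the least or the greatest admissible $k$, or, when $a<0$, at the nearest admissible $k$ on one side of $-b(y)/2a$. These four candidates are Presburger-definable partial functions of $y$. By (K1), substituting them gives finitely many pieces. ∎

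**Theorem 1.** *Consider a fixed level automaton with a source state, a target state, and a weight, called the* gain, *that vanishes on edges of length 0. Given $n$ and $t$ in binary, one can compute in polynomial time the largest gain of a run of length $n$ from the source at level $\ell$ to the target at level $\ell$, or report that there is no such run.*

*Proof.* **Step 1: reduction to a knapsack problem.** Name anchors by a state, a parameter and an offset, and let $Z$ be a set of names. Let $G(L,t)$ be the best gain of a $B$-compact run of length $L$ that has the required ends and visits all anchors of $Z$. For $L\ge1$, let $H(L,t)$ be the best gain of a $B$-compact loop of length $L$ at an anchor of $Z$. Loops of length 0 have no gain. By Lemma 4, the answer is the maximum, over the boundedly many sets $Z$, of
$$\max\Big\{G(L_0,t)+\sum_{i=1}^rH(L_i,t)\ :\ r\ge0,\ L_0+\dots+L_r=n\Big\}.\tag{1}$$

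Fix a skeleton, with exponents $k$. The level reached at a given point of the $j$-th copy of a cycle is affine in $(j,k,t)$. So the conditions on the run are Presburger in $(k,L,t)$, and its gain is a polynomial of degree at most 2 in $(k,t)$.

We may require every exponent to be at most $L+u-\ell+1$. This is automatic unless the cycle has length 0 and total step 0, and then further copies change nothing. By Lemma 6, $G$ and $H$ are piecewise quadratic. Their description does not depend on the input.

**Step 2: structure of an optimal solution.** Substitute the input $t$ and restrict $L$ to $[0,n]$. By (K1), the domain of each piece is a union of boundedly many arithmetic progressions with one constant difference $M$.

A *type* is such a progression together with its polynomial $aL^2+bL+c$. An *item* is a type with a length $L$ in its progression. Problem (1) asks for one item of $G$ and any number of items of $H$, with total length $n$ and largest total value.

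The coefficients $a$ lie in a fixed finite set. Choose a constant $T\ge1$ such that $Ta>|a'|$ for all such coefficients $a>0$ and $a'$. Call an item *$j$-inner* if $L-jM$ and $L+jM$ both lie in its progression. Every optimal solution satisfies one of two conditions:

- (a) no item with $a>0$ is $T$-inner;
- (b) at most $T$ items are 1-inner.

Otherwise there is a $T$-inner item with $a>0$, and there are $T$ other 1-inner items, with coefficients $a_1,\dots,a_T$. Change the first length by $\pm TM$ and each of the others by $\mp M$. Both choices are feasible. The two changes in value add up to $2M^2(aT^2+\sum a_i)>0$, so one of them is an improvement.

**Step 3: case (a).** Replace each type with $a>0$ by at most $2T$ types, each with a single length and a constant polynomial. All polynomials are now concave.

Consider a type with progression $\{L+Mi:0\le i\le m\}$, and let $h(i)$ be its polynomial at $L+Mi$. The best value of $k$ items whose indices sum to $s\in[0,km]$ is
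$$\Phi(k,s)=\min_{i\in\{0,\dots,m\}}\big(k\,h(i)+(s-ki)(h(i+1)-h(i))\big).$$
Indeed, each term is an upper bound by concavity. For $k>0$, the term $i=\lfloor s/k\rfloor$ is attained by indices that differ by at most 1.

The function $\Phi$ is concave on $\mathbb R^2$, being a minimum of linear functions. Its value and a supergradient are found by minimising a polynomial of degree at most 2 in $i$. We maximise the sum of the $\Phi$ over all types, subject to $k\ge0$, $0\le s\le km$, total length $\sum(kL+Ms)=n$, and exactly one item of $G$. The dimension is fixed, so (K2) applies after clearing denominators.

**Step 4: case (b).** Let $G^+(L,t)$ be the best total gain of a base and at most $T$ loops, of total length $L$. It is piecewise quadratic by Lemma 6. All remaining items lie at ends of progressions, which gives a bounded list of lengths $L_j\ge1$ with values $h_j$.

For each type of $G^+$, with polynomial $P$, we maximise $P(L_0)+\sum k_jh_j$. The constraints are $L_0+\sum k_jL_j=n$, $k_j\in\mathbb N$, and $L_0$ in the progression. Taking the index of $L_0$ as a variable, we optimise over the integer points of a polytope of fixed dimension. If $P$ is concave, (K2) applies. Otherwise the objective is convex, so its maximum is at a vertex of the integer hull, and (K3) applies.

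Every solution of Steps 3 and 4 yields a run of at least that gain. By Step 2, the best of them has the value (1). ∎

### 4.2 Application to Time-Series Constraints

**Theorem 2.** *Consider any regular expression and any bound problem other than*

- *Upper(Sum, min) and Lower(Sum, max);*
- *Upper(Min, $f$) and Lower(Max, $f$) with $f\in\{\mathrm{width},\mathrm{surf}\}$.*

*The sharp bound is computable in time polynomial in the number of digits of $n$, $\ell$ and $u$. The algorithm can be constructed from the expression.*

*Proof.* Append a dummy `=` to the signature, so that each position $i$ has a letter carrying a label $w_i$. Apply Example 2 to an automaton that checks the labels. Add a source with a loop of step $+1$ and a target with a loop of step $-1$, using only edges of length 0, so that $X_1$ and $X_n$ are free. The edge leaving $X_i$ receives a gain or a guard as follows.

- *Sum with one, width or surf, in both directions (6 problems).* The label $w_i$ counts the patterns starting at $i$ for one, and the patterns containing $i$ otherwise. The gain is $\pm w_i$, or $\pm w_iX_i$ for surf.
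- *Upper with Max and Lower with Min, for the same features (6 problems).* Do the same for a single guessed pattern.
- *Upper(Sum, max) and Upper(Max, max), and their mirrors (4 problems).* Choose a position in every pattern, or in one pattern, respectively. The gain is $w_iX_i$, where $w_i$ counts how often $i$ is chosen.
- *Upper(Min, max), Upper(Min, min) and Upper(Max, min), and their mirrors (6 problems).* Take $v$ as a third parameter. Impose the guard $X_i\ge v$ on one chosen position of every pattern, on all positions of every pattern, or on all positions of one guessed pattern, respectively. Binary search on $v\in[\ell,u+1]$ gives the bound.
- *Upper(Min, one) and Lower(Max, one) (2 problems).* The bound depends only on whether a series without patterns exists.

In each case Theorem 1 applies, and all constructions in its proof are effective. ∎

Gains can be added. The same proof therefore gives the sharp bounds of any fixed integer linear combination of the results of several Sum constraints on one series, with features one, width and surf.

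## 5 Sums of Minima and Sums of Maxima

**Theorem 3.** *Upper(Sum, min, $\sigma$) and Lower(Sum, max, $\sigma$) are in NP for every $\sigma$. Each is NP-complete for some $\sigma$ with $a_\sigma=b_\sigma=0$.*

The two problems are mirrors of each other. Section 5.1 proves hardness of the second, and Section 5.2 proves membership of the first.

### 5.1 An Expression that Solves Quadratic Congruences

We build an expression for which $N$ has a simple lower bound, attained only for certain lengths $n$. Define four *separators*:

stay = `=<=`, down = `<>>=`, turn = `===`, up = `=<<>`.

A *stretch* of a word is a maximal block of `<` or a maximal block of `>`. A *joint* is a letter `=` or the border between two adjacent stretches. The language of $\sigma$ consists of

- all words with exactly one joint;
- the *penalty words* `>=` ${>}^a$ `=<`, with $a\ge1$;
- the four kinds of *main words* in the table below, with $a,b\ge1$.

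The domain is $[3,u]$, and we put $d=u-3$.

The *mass* of a joint is half the total length of the stretches touching it, plus 1 if the joint is a letter. Let $\omega(w)$ be the total mass of a word $w$ that has a joint. Then $\omega(w)=|w|-(a+b)/2$, where $a$ and $b$ are the lengths of the stretches at the two ends of $w$ (0 at an end that is `=`).

Over a factor with $j$ letters `<` and no `>`, or the other way round, the maximum is at least $3+j$. This gives the following bounds.

| Main word | $\omega$ | Maximum at least | Maximum $=\omega$ requires |
|---|---|---|---|
| ${>}^a$ stay ${>}^b$ | $3+\frac{a+b}2$ | $3+\max(a,b)$ | $b=a$ |
| ${>}^a$ down ${>}^b$ | $4+\frac{a+b}2$ | $3+\max(a,b+2)$ | $b=a-2$ |
| ${>}^a$ turn ${<}^b$ | $3+\frac{a+b}2$ | $3+\max(a,b)$ | $b=a$ |
| ${<}^a$ up ${<}^b$ | $4+\frac{a+b}2$ | $3+\max(a+2,b)$ | $b=a+2$ |

For the other words the maximum exceeds $\omega$. A word with one joint has $\omega\le1+(a+b)/2$ and maximum at least $3+\max(a,b)$. A penalty word has $\omega=a+3$ and maximum at least $a+4$.

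**Lemma 7.** *Let $n-1>d$. Every series satisfies $N\ge n-1-d$. If equality is attained, then*
$$n-1-d=(y+2x+1)u-2x^2\tag{2}$$
*for some $x,y\in\mathbb N$ with $2x<d$. Conversely, equality is attained if (2) holds with $2x\le d-3$.*

*Proof.* Stretches have length at most $d$, so the signature $S$ has a joint. Each joint forms an occurrence together with the stretches touching it. It therefore has its full mass in some maximal occurrence. Summing over maximal occurrences $w$ gives
$$N\ \ge\ \sum_w\omega(w)\ \ge\ \omega(S)\ \ge\ n-1-d.$$

Assume equality. Every maximal occurrence is then a main word whose maximum equals $\omega$. Every joint lies in exactly one of them, since masses are positive. Both end stretches of $S$ have length $d$.

By maximality, the end stretches of these occurrences are whole stretches of $S$. Hence $S=r_0s_1r_1\cdots s_kr_k$, with stretches $r_i$ and separators $s_i$, and the maximal occurrences are the words $r_{i-1}s_ir_i$.

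The first separator is not up, since $r_1$ would have length $d+2$. A down is never followed by a stay, since this creates a penalty word containing joints of two maximal occurrences. As $r_k$ has length $d$, the sequence of separators is
$$\mathrm{stay}^{y+1}\qquad\text{or}\qquad\mathrm{stay}^y\ \mathrm{down}^x\ \mathrm{turn}\ \mathrm{up}^x,$$
with $2x<d$. In the second case the maxima add up to
$$yu+2\sum_{i=0}^{x-1}(u-2i)+(u-2x)=(y+2x+1)u-2x^2.$$
The first case gives this value with $x=0$.

Conversely, take the second sequence, with $|r_0|=d$ and the other lengths given by the table. By (2), this signature has $n-1$ letters. Letting the lower end of every $r_i$ be 3, and using unit steps except for one jump in each stay, down and up, attains all maxima of the table within $[3,u]$.

All $r_i$ have length at least 3, so separators occur only where they were placed. The factor `>=<` occurs only where a stay begins, and no stay follows a down, so there is no penalty word. The maximal occurrences are thus exactly the $r_{i-1}s_ir_i$, and equality holds. ∎

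*Proof of hardness.* Take an instance of (K5). We may assume $\beta\ge6$ and, by the symmetry $x\mapsto\beta-x$, that $\gamma\le\beta/2$. The function $\varphi(x)=(2x+1)\beta-x^2$ is strictly increasing on $[0,\beta]$. Let $F$ be the largest integer with $F\le\varphi(\gamma)$ and $F\equiv-\alpha\pmod\beta$. It is positive. Put
$$u=2\beta,\qquad v=2F,\qquad n=v+d+1.$$
Equation (2) becomes $F=y\beta+\varphi(x)$. For $x\in[0,\beta]$, it has a solution $y\in\mathbb N$ exactly when $x^2\equiv\alpha\pmod\beta$ and $x\le\gamma$. Moreover, $2x<d$ implies $x\le\beta$, and $x\le\gamma$ implies $2x\le d-3$. By Lemma 7, some series has $N\le v$ if and only if the instance has a solution. ∎

### 5.2 Short Certificates

We now show that Upper(Sum, min, $\sigma$) is in NP. The series itself is exponentially long, so it cannot serve as a certificate.

*Proof of membership.* **Step 1: making minimality local.** Choose a position $m_p$ in each pattern $p$, non-decreasing in $p$. The leftmost minima are such a choice. Indeed, if $p<p'$ and $m_{p'}<m_p$, both positions would lie in both patterns, and $m_p$ would not be leftmost.

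Call $1$, $n$ and the positions $m_p$ *cuts*. A *segment* goes from one cut to the next; write $x$ and $y$ for its first and last values. A letter $S_i$ is *left-bound* if some pattern $p$ contains $i$ and $i+1$ and has $m_p\le i$. It is *right-bound* if the same holds with $m_p\ge i+1$. We claim that all $m_p$ are positions of minima if and only if

> (∗) in each segment, the two values next to a left-bound letter are at least $x$, and the two values next to a right-bound letter are at least $y$.

Assume (∗). All letters of $p$ after $m_p$ are left-bound, so by induction along the cuts all values of $p$ after $m_p$ are at least $X_{m_p}$. The other side is symmetric.

Conversely, let $S_i$ be left-bound through $p$. Its segment starts at $m_{p'}$ for some $p'\ge p$. The pattern $p'$ ends no earlier than $p$, so it contains $i$ and $i+1$, and its minimum is $x$. Right-bound letters are symmetric. This proves the claim.

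Under (∗), $N$ is the sum of $\mu_cX_c$ over the cuts $c$, where $\mu_c$ counts the patterns with $m_p=c$. A finite automaton $\mathcal N$ checks the cuts, the numbers $\mu_c$ and the bound letters.

**Step 2: describing segments.** The left-bound letters of a segment form a prefix, and the right-bound letters form a suffix. Fix the states of $\mathcal N$ at the ends of a segment and the number $\mu$ at its first position. The segments satisfying (∗) then fall into finitely many cases. In each case a segment consists of at most three parts, each with its signature in a fixed regular language and its values in $[\ell,u]$, $[x,u]$ or $[y,u]$. A case may also require $x\le y$ or $y\le x$.

Apply Example 2 and Lemma 5 to each part, and consider skeletons with positive exponents. Introduce auxiliary variables for the levels at the ends of each walk and of each iterated cycle. A cycle of total step $\Delta\ne0$ between levels $z$ and $z'$ has exponent $(z'-z)/\Delta$, and it stays in the domain if its first and last copies do. A cycle of total step 0 has a free exponent.

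Segments are thus described exactly by finitely many *schemes*. A scheme is a conjunction of constraints
$$z-z'\le c\qquad\text{and}\qquad z-z'\equiv c\pmod M$$
on $\ell,u,x,y$ and the auxiliary levels, all lying in $[\ell,u]$, with $|c|\le C$. The possible numbers of letters are $\Lambda+\Gamma$, where $\Lambda$ is affine in these variables and $\Gamma$ is a fixed finitely generated submonoid of $\mathbb N$. The constants $C$ and $M$ depend only on $\sigma$.

**Step 3: removing the auxiliary levels.** Sort the values of the variables of a segment, and split them into *clusters* at gaps larger than $C+M$. A cluster *floats* if it contains none of $\ell,u,x,y$. Shifting a floating cluster by $\pm M$ preserves all constraints. It changes $\Lambda$ by $\pm\theta$, where $\theta$ lies in a fixed finite set $\Theta$.

Suppose two segments have floating clusters with the same $\theta$. Shift these repeatedly in opposite directions until one merges with a neighbouring cluster. This preserves $n$ and all values at cuts, and reduces the total number of clusters. So we may assume that at most $|\Theta|$ *exceptional* segments have a floating cluster.

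In every other segment, each auxiliary level is one of $\ell,u,x,y$ plus a bounded constant. Substituting gives finitely many schemes without auxiliary levels.

**Step 4: the certificate.** A level automaton simulates sequences of such schemes. Its state holds the state of $\mathcal N$ and the level modulo $M$. For one segment it walks monotonically from $x$ to $y$, counting steps up to a constant in order to check the constraints on $x-y$. Guards with extra parameters $\ell+j$ and $u+j$, for bounded $|j|$, check the other inequalities on $x$ and $y$.

The terms of $\Lambda$ are charged on the first and last edges of this walk, and the generators of $\Gamma$ on loops of step 0. After clearing denominators this is a weight. A second weight charges $\mu x$, and a third counts edges. Only finitely many automata arise, according to the residues of $\ell$ and $u$ and the truth of the constraints on $u-\ell$. The runs have $O(n(u-\ell+1))$ edges.

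The certificate gives the exceptional segments by their schemes, variables and lengths. For the at most $|\Theta|+1$ intervals around them, it gives the end configurations, the weights and a certificate from Proposition 1. The verifier checks that the ends match, that $\mathcal N$ accepts, that there are $n-1$ letters, and that the total, including $\mu_nX_n$, is at least $v$. ∎

## 6 Smallest and Largest Widths and Surfaces

**Theorem 4.** *For $f\in\{\mathrm{width},\mathrm{surf}\}$, the problems Upper(Min, $f$, $\sigma$) and Lower(Max, $f$, $\sigma$) are in PSPACE for every $\sigma$. Each is PSPACE-complete under logarithmic-space reductions for some $\sigma$ with $a_\sigma=b_\sigma=0$.*

For membership, guess the series and its labels from left to right. By Lemma 1, at most $2\kappa$ partial feature values have to be stored, so Savitch's theorem applies.

For hardness, Section 6.1 gives the problem we reduce from, Section 6.2 builds the expressions, and Section 6.3 proves the reduction correct.

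### 6.1 Token Machines

An expression cannot refer to the ends of the series. We therefore start from a problem that has no initial configuration.

**Definition 5.** A *token machine* has finitely many states and counters $c_1,\dots,c_k\in\mathbb N$. An instruction $\iota$ has a source state, a target state, an effect $e(\iota)\in\mathbb Z^k$ of sum 0, and a set of *tested* counters. It can be executed if, after adding its effect, all counters are non-negative and the tested ones are 0. A *cycle* is a non-empty execution that returns to its first state and counter values. Its *total* is the sum of the counters.

**Lemma 8.** *There is a token machine in which every cycle tests every counter, and for which it is PSPACE-hard to decide, given $m$ in binary, whether a cycle of total $m$ exists.*

*Proof.* Take a PSPACE-complete set of positive integers. By the standard simulation of a tape with counters [19], a deterministic counter machine $\mathcal M$ decides it in exponentially many steps. The token machine goes through three phases in cyclic order.

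1. For $j=2,\dots,k$, move tokens from $c_j$ to $c_1$, then test $c_j$.
2. Repeat one or more times: take two tokens from $c_1$, and give one to $c_2$ and one to $c_3$. Then do one of the following.
   - Test $c_1$, move tokens from $c_2$ to $c_1$, test $c_2$, and restart this phase.
   - Move one token from $c_1$ to $c_3$, test $c_1$, and leave this phase.
3. Run $\mathcal M$ on the counters $c_2,c_5,\dots,c_k$, with input $c_2$, drawing tokens from $c_3$ and returning them there. Each instruction also moves a token from $c_3$ to $c_4$. Leave this phase only on acceptance.

No cycle stays inside one phase. In phase 1, every loop increases $c_1$. In phase 2, $c_3$ never decreases, and the only loop that does not increase it decreases $c_2$. In phase 3, $c_4$ increases. Every cycle therefore goes through all three phases, and tests every counter.

If $m=2^h(2x+1)$ with $x\ge1$, phase 3 starts with $c_2=x$ and $c_3=m-x$. For a suitable $h$, polynomial in the number of digits of $x$, the supply in $c_3$ suffices. A cycle of total $m$ then exists if and only if $\mathcal M$ accepts $x$. ∎

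By increasing $h$, we may assume that $m$ exceeds any given constant.

### 6.2 Two Regular Expressions

Fix this machine and number its instructions $1,\dots,I$. Put $K=2k$. Counter $j$ will be stored twice, at the indices $j$ and $K+1-j$. Extend effects and tests to $[1,K]$ accordingly, and let $\delta_j(\iota)=e_1(\iota)+\dots+e_j(\iota)$. Then $\delta_0=\delta_K=0$ and $\delta_j+\delta_{K-j}=0$, so
$$\sum_{j=1}^K\delta_j(\iota)=0.\tag{3}$$

We define two versions at once, Max for Lower(Max, width) and Min for Upper(Min, width). One letter, written $\circ$, is the *filler*.

**Markers.** Let $H$ be a large even constant. The *marker* $(\iota,j)$ is a power of one non-filler letter. Its length is $H+3Ij+\iota$ if $j\le k$, and $H+3Ij-\iota$ if $j>k$. These lengths are distinct and lie between $H$ and $H'=H+3I(K+1)$. Their sum $D$ over $j$ does not depend on $\iota$.

For $j<K$, the successor of $(\iota,j)$ is $(\iota,j+1)$. The successors of $(\iota,K)$ are the markers $(\iota',1)$ such that $\iota'$ starts in the target state of $\iota$.

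**Faults.** A *fault* is a word of one of the following forms:

- $H'+1$ non-filler letters;
- $\circ\,w\,\circ$, where $w$ consists of 1 to $H'$ non-filler letters and is not a marker;
- $\circ\,w\,{\circ}^y\,w'\,\circ$, with markers $w=(\iota,j)$ and $w'$ and with $y\ge1$, where either $w'$ is not a successor of $w$, or $\iota$ tests $j$ and $y>1$.

**Windows.** Put $C=(K-1)H+H/2$. A *window* is a word
$$z\ {\circ}^{y_1}\,w_1\,{\circ}^{y_2}\cdots w_{K-1}\,{\circ}^{y_K}\ z'$$
that contains no fault and satisfies the following conditions. All $y_i\ge1$, the $w_i$ are markers, $z$ is one non-filler letter, and $z'$ has no filler. If $w_{K-1}=(\iota,j)$, the word has exactly $C-\delta_j(\iota)$ non-filler letters.

The markers determine $|z'|$, which differs from $H/2$ by an amount bounded independently of $H$. Choose $H$ so large that $1\le|z'|\le H$ and $C>2H'+2$. Faults and windows form regular languages.

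Given $m$, put
$$Y=2m+K,\qquad W=Y+C,\qquad R=W^{K+2},\qquad n=R(Y+D)+1.$$
The domain is $[0,d]$, and the remaining choices are as follows.

| | Version Max | Version Min |
|---|---|---|
| Filler | `=` | `>` |
| Letter of marker $(\iota,j)$ | `>` | `<` if $j=1$, otherwise `=` |
| Words of $\sigma$ | windows, ${\circ}^+$, all words containing a fault | windows, faults |
| $d$ | $RD$ | $Y$ |
| A series is *good* if all maximal occurrences have length | at most $W$ | at least $W$ |

The expressions do not depend on $m$. The width of a pattern is the length of its occurrence plus 1. So the existence of a good series is the bound problem with $v=W+1$.

### 6.3 Correctness of the Reduction

A *round* is a word $(\iota,1)\,{\circ}^{y_1}\cdots(\iota,K)\,{\circ}^{y_K}$ with all $y_j\ge1$. It stands for the counter values $y_j-1$ just after the instruction $\iota$.

For round number $r$, write $\iota_r$ and $y_{r,j}$, and put $P_{r,j}=y_{r,1}+\dots+y_{r,j}$ and $Y_r=P_{r,K}$. If round $r$ follows round $r-1$, the window whose last filler block is the $j$-th block of round $r$ has length $W+\varepsilon_{r,j}$, where
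$$\varepsilon_{r,j}=(Y_{r-1}-Y)+P_{r,j}-P_{r-1,j}-\delta_j(\iota_r).\tag{4}$$
In particular $\varepsilon_{r,K}=Y_r-Y$.

**Lemma 9.** *For large $m$, in both versions, a good series exists if and only if the machine has a cycle of total $m$.*

*Proof.* Given a cycle, follow it for $R$ rounds. The resulting word has $n-1$ letters and no fault. All its windows have length $W$, and its filler blocks are shorter than $W$. In version Max it has $RD$ letters `>` and no `<`, so it fits in the domain. In version Min, each round rises from 0 to $Y$ in its first marker and then descends to 0. So a good series exists.

Conversely, consider a good series.

**Step 1: the signature consists of rounds.** There is no fault. In version Max, a fault would make the whole signature an occurrence. In version Min, a maximal occurrence containing a fault would itself be a fault, of length at most $2H'+2+d<W$.

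Filler blocks have length at most $W$. In version Max they are occurrences, and in version Min the domain limits them. Hence, apart from a prefix and a suffix of length $O(W)$, the signature consists of rounds $0,\dots,R'$, preceded by a filler and followed by a marker and a filler. Consecutive instructions match, and all tests hold. We have
$$\sum_{r=0}^{R'}(Y_r+D)\ \ge\ R(Y+D)-O(W).\tag{5}$$
Each round has length $O(W)$, so $R'=\Omega(R)$.

**Step 2: there are few errors.** The windows in (4) exist for all $1\le r\le R'$ and $1\le j\le K$. Summing (4) and using (3), we get
$$\sum_{r,j}\varepsilon_{r,j}=K\sum_{r=0}^{R'}(Y_r-Y)+O(W).\tag{6}$$

In version Max, every occurrence has length at most $W$, so all $\varepsilon_{r,j}\le0$. The rounds contain $(R'+1)D$ letters `>` and no `<`, so $R'+1\le R$. By (5), the right-hand side of (6) is at least $-O(W)$.

In version Min, all windows are maximal, because two nested windows have the same $K$ filler blocks and so coincide. Thus all $\varepsilon_{r,j}\ge0$. A round has no `<` after its first marker, so $Y_r\le d=Y$. The right-hand side of (6) is then at most $O(W)$.

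In both versions, only $O(W)$ of the integers $\varepsilon_{r,j}$ are non-zero.

**Step 3: extracting a cycle.** There are $\Omega(W^{K+1})$ consecutive rounds in which all $\varepsilon_{r,j}$ vanish. They satisfy $Y_r=Y$. By (4), each of them after the first satisfies $y_r=y_{r-1}+e(\iota_r)$.

There are only $O(W^K)$ pairs of a state and a vector $y_r$, so one pair repeats. The values $y_{r,j}-1$ with $j\le k$ therefore perform a cycle of the machine.

Along this cycle, $y_{r,j}-y_{r,K+1-j}$ is constant. It is 0 when counter $j$ is tested, which happens by Lemma 8. So the two copies agree, and the total of the cycle is $(Y-K)/2=m$. ∎

*Proof of hardness in Theorem 4.* Lemmas 8 and 9 settle the feature width. For surf, translate the domain to $[U,U+d]$ with $U=nd+1$. A pattern of width $w$ then has its surface in $[wU,(w+1)U)$, so thresholds on widths become thresholds on surfaces. All numbers come from $m$ by a fixed number of additions and multiplications, hence in logarithmic space. ∎

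**Corollary 1.** *For each of the four problems of Theorem 4, there is a regular expression whose sharp bound is given by no arithmetic formula. This remains true if formulae may use any further operations computable in polylogarithmic space with polynomial output length.*

*Proof.* The arithmetic operations are computable in logarithmic space (see [8] for division). A fixed formula is therefore evaluated in polylogarithmic space. By Theorem 4, all of PSPACE would then be decidable in polylogarithmic space, contradicting the space hierarchy theorem. ∎

## 7 Synthesis

Table 1 combines Theorems 2, 3 and 4. In each entry, membership in the class holds for every fixed regular expression. The entries NP and PSPACE are complete for at least one expression.

| Aggregator | Bound | one | width | surf | max | min |
|---|---|---|---|---|---|---|
| Sum | upper | P | P | P | P | **NP** |
| Sum | lower | P | P | P | **NP** | P |
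| Max | upper | P | P | P | P | P |
| Max | lower | P | **PSPACE** | **PSPACE** | P | P |
| Min | upper | P | **PSPACE** | **PSPACE** | P | P |
| Min | lower | P | P | P | P | P |

*Table 1. Complexity of the sharp bound for a common interval domain, with the length and the domain in binary.*

All generic bounds of [3] lie in entries marked P. The two hard entries for width are set aside in [3] because, for the expressions studied there, a series without patterns almost always exists and yields the default value. They become hard for expressions whose patterns cannot be avoided.

## 8 Conclusion

Unless P = NP, sharp bounds computable in polynomial time for every regular expression exist for exactly 24 of the 30 problems. For the other six, restrictions on the expression are necessary.

The degree of our polynomial running times depends on the expression, and we have not implemented the algorithms. It remains open which individual expressions make the six hard problems easy, and whether a short list of further operations, such as integer square roots, turns the 24 algorithms into formulae.

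## References

1. R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. STOC 1993.
2. E. Arafailova, N. Beldiceanu, M. Carlsson, P. Flener, M. A. Francisco Rodríguez, J. Pearson, H. Simonis. Systematic derivation of bounds and glue constraints for time-series constraints. CP 2016.
3. E. Arafailova, N. Beldiceanu, H. Simonis. Deriving generic bounds for time-series constraints based on regular expressions characteristics. arXiv:1703.06783, 2017.
4. E. Arafailova, N. Beldiceanu, H. Simonis. Synthesising a database of parameterised linear and non-linear invariants for time-series constraints. arXiv:1901.09793, 2019.
5. C. Ari, R. Hildebrand. Bounded integer quadratic programming via symmetric displacement covers. arXiv:2609.17889, 2026.
6. N. Beldiceanu, M. Carlsson, R. Douence, H. Simonis. Using finite transducers for describing and synthesising structural time-series constraints. Constraints 21, 2016.
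7. S. Chen, N. Li, S. V. Sam. Generalized Ehrhart polynomials. Trans. Amer. Math. Soc. 364, 2012.
8. A. Chiu, G. Davida, B. Litow. Division in logspace-uniform NC¹. RAIRO Theor. Inform. Appl. 35, 2001.
9. W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. Combinatorica 12, 1992.
10. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. ICALP 1998.
11. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. Oper. Res. Lett. 34, 2006.
12. Y. Fu, Q. Yang, Y. Zheng. Improved algorithm for reachability in d-VASS. ICALP 2024.
13. M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
14. M. Hartmann. Cutting Planes and the Complexity of the Integer Hull. PhD thesis, Cornell University, 1989.
15. K. Jansen, F. Ohnesorge, B. Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.
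16. J. Leroux, G. Sutre. On flatness for 2-dimensional vector addition systems with states. CONCUR 2004.
17. D. Lokshtanov. Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310, 2015.
18. K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. J. Comput. System Sci. 16, 1978.
19. M. Minsky. Computation: Finite and Infinite Machines. Prentice-Hall, 1967.
20. T. Oertel, C. Wagner, R. Weismantel. Convex integer minimization in fixed dimension. arXiv:1203.4175, 2012.
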